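\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title{Inertial Gradient Algorithms with Arbitrary Monotone Tikhonov Schedules: An Exact Criterion for Minimum-Norm Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
Adly, Ho and Nguyen proved that their Tikhonov regularized inertial gradient algorithm converges strongly to the minimum-norm minimizer, for every damping parameter $\delta>0$, when the regularization schedule is $\eps_k=k^{-p}$ with $0<p<2$. We find all nonincreasing schedules and all step-sizes with this property. The exact condition on the schedule is that $\eps_j/\eps_k$ grows subexponentially in $\sum_{j\le i<k}\sqrt{\eps_i}$. It allows jumps and plateaus, and it gives the rate $o(\eps_k)$ for the objective values. When it fails, the iterates can be unbounded, even if $\eps_k$ tends to zero arbitrarily slowly. For a fixed $\delta$, we attach an index $\kappa$ to the schedule. We prove convergence when $\kappa<\delta/(3+\delta+\delta^2)$, and the existence of unbounded iterates when $\kappa>\delta/3$. The second bound is optimal for every $\delta$. The first is asymptotically optimal both as $\delta\to0$ and as $\delta\to+\infty$.

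\tableofcontents

\section{Introduction}

Given a real Hilbert space $\HH$ and $L>0$, let $\FF_L(\HH)$ be the class of convex functions $f\colon\HH\to\R$ that have an $L$-Lipschitz gradient and attain their infimum. Among the solutions of
\[
\min\{f(x):x\in\HH\},\qquad f\in\FF_L(\HH),
\]
we look for the one of least norm, denoted by $x^*$. For this purpose, Adly, Ho and Nguyen \cite{AHN} studied the algorithm
\begin{equation}\label{triga}\tag{TRIGA}
\begin{cases}
y_k=x_k+(1-\delta\sqrt{s\eps_k})(x_k-x_{k-1}),\\
x_{k+1}=y_k-s\big(\nabla f(y_k)+\eps_ky_k\big),
\end{cases}
\end{equation}
which discretizes the system
\begin{equation}\label{trigs}\tag{TRIGS}
\ddot x+\delta\sqrt{\eps(t)}\,\dot x+\nabla f(x)+\eps(t)x=0.
\end{equation}
Here $s,\delta>0$, and $(\eps_k)_{k\ge1}$ is a \emph{schedule}: a positive nonincreasing sequence with limit $0$. We ask which schedules make the algorithm work. We obtain:
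\begin{itemize}
\item a convergence theorem that requires no smoothness of the schedule;
\item a converse for arbitrary schedules, and hence a necessary and sufficient condition for convergence at every damping;
\item sharper rates for $\eps_k=k^{-p}$, and an explicit criterion for step decay.
\end{itemize}

\subsection{Related works}

\subsubsection{Continuous-time dynamics}

For the gradient flow \cite{CPS} and for the heavy ball with constant friction \cite{AC}, a decreasing Tikhonov coefficient selects $x^*$ as soon as $\int\eps=+\infty$. In \eqref{trigs} the friction vanishes together with $\eps$. Attouch and L\'aszl\'o \cite{AL} and Attouch, Balhag, Chbani and Riahi \cite{ABCR} analyzed this system under pointwise conditions on the derivative of $1/\sqrt{\eps}$. The critical choice $\eps(t)=c/t^2$, with damping $\alpha/t$ and $\alpha>3$, was settled by Li and Xiao \cite{LX} in finite dimension and by Li, He and Xiao \cite{LHX} in Hilbert spaces.

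Without regularization, the values decay like $t^{-2\alpha/3}$ for $\alpha\le3$, and this exponent is attained by $f=|\cdot|$ \cite{AAD,ACR}. For each $\alpha<3$, Morteza \cite{Mor} built a convex function on which a transverse oscillation drives the trajectory to infinity along the set of minimizers. The end of our divergence proof uses the same exponent and a similar mechanism.

\subsubsection{Discrete algorithms}

Karapetyants and L\'aszl\'o \cite{KL} obtained strong convergence with two Tikhonov terms, and \cite{AHN} showed that one is enough. The general estimate \cite[Theorem 2.5]{AHN} assumes a system of inequalities $(\mathcal K_0)$. This system forces $s<1/L$ and bounded increments of $1/\sqrt{\eps_k}$, hence $\eps_{k+1}/\eps_k\to1$. For $\eps_k=k^{-p}$ with $0<p<2$, \cite[Theorem 3.1]{AHN} gives $x_k\to x^*$ and $f(x_k)-\min f=\mathcal O(k^{-p})$, with no restriction on $\delta$.

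For closely related proximal-gradient schemes, Shehu \cite{She} ($p=2$, $s<1/L$) and Li, He and Xiao \cite{LHX} ($p\le2$, $s\le1/L$) have since proved strong convergence with the rate $o(k^{-p})$. At $p=2$ both require $\alpha>3$. They cover composite objectives, which we do not consider. Their results are sufficient conditions for power schedules. We know of no earlier characterization of the admissible schedules for \ref{triga} or \eqref{trigs}.

\subsection{Motivation and main contributions}

Put $\omega_k:=\sqrt{s\eps_k}$. The $k$-th iteration dissipates a fraction of order $\omega_k$ of the energy, so the natural clock of the algorithm is $\sum_i\omega_i$. We measure the fastest sustained decay of the schedule on this clock by the \emph{index}
\begin{equation}\label{kappa}
\kappa:=\inf\Big\{\eta>0:\ \sup_{j\le k}\ \frac{\omega_j}{\omega_k}\exp\Big(-\eta\sum_{i=j}^{k-1}\omega_i\Big)<+\infty\Big\}\in[0,+\infty].
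\end{equation}
This is an exponent of Bohl type, as used for linear differential equations \cite{DK}. Our main result is the following.

\begin{theorem}\label{main}
Fix $L,s>0$ and a schedule $(\eps_k)_k$. The following statements about \ref{triga} are equivalent.
\begin{enumerate}
\item[\rm(a)] For all $\delta>0$, all $\HH$, all $f\in\FF_L(\HH)$ and all $x_0,x_1$, the iterates converge strongly to $x^*$.
\item[\rm(b)] For all such data, the iterates are bounded.
\item[\rm(c)] $s\le4/(3L)$, and $\kappa=0$. The latter means that for each $\eta>0$ there is $C_\eta$ with
\[
\frac{\eps_j}{\eps_k}\le C_\eta\exp\Big(\eta\sum_{i=j}^{k-1}\sqrt{\eps_i}\Big)\qquad\text{for all }j\le k.
\]
\end{enumerate}
When they hold, every sequence of iterates satisfies
\begin{equation}\label{rates}
\|x_k-x^*\|\to0,\qquad f(x_k)-\min f=o(\eps_k),\qquad \|x_k-x_{k-1}\|=o(\sqrt{\eps_k}).
\end{equation}
\end{theorem}

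The number $4/(3L)$ is the usual stability limit of Nesterov's scheme on quadratics. The main content of the theorem is the condition on the schedule, which comes from two results for a fixed $\delta$. Theorem~\ref{conv} proves \eqref{rates} when $s\le4/(3L)$ and $\kappa<\delta/(3+\delta+\delta^2)$. Theorem~\ref{div} produces unbounded iterates for \emph{every} schedule with $\kappa>\delta/3$, however small $s$ is.

The size of $\eps_k$ alone does not decide convergence. Every schedule lying between two multiples of $k^{-p}$, $0<p<2$, is admissible. On the other hand, some schedules with $\eps_k\ge1/\log(k+1)$ and $\eps_{k+1}/\eps_k\to1$ fail for all $\delta$ and all $s$.

\subsection{Outline of the paper}

Section~\ref{general} proves the convergence and divergence theorems and deduces Theorem~\ref{main}. Section~\ref{particular} treats power and piecewise constant schedules and examines the sharpness of the constants. Section~\ref{conclusion} lists what remains open. The appendix contains an energy inequality for discontinuous damping.

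\section{The algorithm and its general convergence analysis}\label{general}

\subsection{Normalization and notation}

Replacing $(f,L,\eps_k,s)$ by $(sf,sL,s\eps_k,1)$ changes neither the iterates nor $\omega_k$. In all proofs we therefore take
\[
s=1,\qquad \eps_k=\omega_k^2,\qquad \beta_k:=1-\delta\omega_k.
\]
For $\eps>0$, let $x_\eps$ be the minimizer of $\varphi_\eps:=f+\frac\eps2\|\cdot\|^2$, and set
\[
\Phi_\eps(y):=\varphi_\eps(y)-\varphi_\eps(x_\eps),\qquad P_\eps(y):=\Phi_\eps(y)-\tfrac14\|\nabla\varphi_\eps(y)\|^2.
\]
Subtracting a multiple of the squared gradient from the gap is a device familiar from the optimized gradient method; see \cite{AST}.

\subsection{Preparatory results}

We use two classical facts \cite{BC}. First, $\|x_\eps\|\le\|x^*\|$, and $x_\eps\to x^*$ strongly as $\eps\to0$. Second, a convex function $h$ with $\ell$-Lipschitz gradient satisfies
\begin{equation}\label{coco}
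h(y')\ge h(y)+\langle\nabla h(y),y'-y\rangle+\tfrac1{2\ell}\|\nabla h(y')-\nabla h(y)\|^2.
\end{equation}
Part (i) of the next lemma is known; see \cite[Lemma 2.2]{AHN} and \cite[Lemma 2.2]{She}. Part (ii) is a quantitative counterpart of the one-sided estimates on the norm of the iterates in \cite{LHX,She}.

\begin{lemma}\label{path}
Let $0<\eps'\le\eps$, $\vartheta>0$ and $y\in\HH$, and put $a:=\|x_{\eps'}\|^2-\|x_\eps\|^2$. Then
\begin{enumerate}
\item[\rm(i)] $\eps\|x_{\eps'}-x_\eps\|^2\le(\eps-\eps')a$ and $0\le a\le2(1-\eps'/\eps)\|x^*\|^2$;
\item[\rm(ii)] $\|x_{(1+\vartheta)\eps}\|^2-\|y\|^2\le2\Phi_\eps(y)/(\vartheta\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta=x_{\eps'}-x_\eps$. Since $\nabla f(x_\eps)=-\eps x_\eps$ and $\nabla f$ is monotone,
\[
\eps\|\zeta\|^2\le(\eps-\eps')\langle x_{\eps'},\zeta\rangle=\tfrac12(\eps-\eps')(a+\|\zeta\|^2).
\]
Hence $(\eps+\eps')\|\zeta\|^2\le(\eps-\eps')a$ and $\|\zeta\|\le(1-\eps'/\eps)\|x^*\|$, which give (i). For (ii), the point $\tilde z=x_{(1+\vartheta)\eps}$ satisfies
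\[
\varphi_\eps(y)+\tfrac{\vartheta\eps}2\|y\|^2\ge\varphi_\eps(\tilde z)+\tfrac{\vartheta\eps}2\|\tilde z\|^2\ge\varphi_\eps(x_\eps)+\tfrac{\vartheta\eps}2\|\tilde z\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{pot}
Let $L\le4/3$ and $\eps\le1/6$. Put $g=\nabla\varphi_\eps(y)$ and $N=\frac\eps2(1-\frac32\eps)\|y-x_\eps\|^2$. Then
\[
\|g\|^2\le3\Phi_\eps(y),\quad \Phi_\eps(y)\le4P_\eps(y),\quad P_\eps(y)\ge N,\quad \langle g,y-x_\eps\rangle-\tfrac12\|g\|^2\ge P_\eps(y)+N.
\]
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{coco} for $\varphi_\eps$, with $\ell=3/2$. The function $h=\Phi_\eps-\frac\eps2\|\cdot-x_\eps\|^2$ differs from $f$ by an affine function, and both $h$ and $\nabla h$ vanish at $x_\eps$. Applying \eqref{coco} in both directions shows that $h(y)$ and $\langle\nabla h(y),y-x_\eps\rangle-h(y)$ are each at least
\[
\tfrac38\|g-\eps(y-x_\eps)\|^2\ge\tfrac14\|g\|^2-\tfrac34\eps^2\|y-x_\eps\|^2.
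\]
Rearranging gives the last two bounds.
\end{proof}

\subsection{Convergence analysis for a general schedule}

In this subsection $L\le4/3$. Fix $\lambda>0$ and $\mu\ge\lambda^2$. To a parameter $\eps=\omega^2$ and a triple $(y,x,d)\in\HH^3$ we associate
\[
g=\nabla\varphi_\eps(y),\quad P=P_\eps(y),\quad r=x-y+g,\quad e=x-\tfrac12d-x_\eps,\quad J=\langle e,d\rangle,
\]
together with an energy, modelled on those of \cite{AHN,ABCR}, and a dissipation:
\begin{align*}
E&=(1+\lambda\omega)P+\tfrac12\|d\|^2+\lambda\omega J+\tfrac\mu2\omega^2\|e\|^2,\\
D&=\lambda P+(\delta-\lambda)\|d\|^2+(\lambda\delta-\mu)\omega J+\tfrac\lambda2\omega^2\|e\|^2.
\end{align*}
In the one-step estimates below, $C$ denotes constants depending only on $\delta,\lambda,\mu,\|x^*\|$, and $\omega$ is small in terms of $\delta,\lambda,\mu$. We have $E\ge P+\frac12\|d+\lambda\omega e\|^2$ and $e=y-x_\eps-g+r-d/2$. Lemma~\ref{pot} therefore gives
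\begin{equation}\label{coer}
\Phi_\eps(y)+\|g\|^2+\|d\|^2+\omega^2\|y-x_\eps\|^2+\omega^2\|e\|^2\le C(E+\|r\|^2).
\end{equation}

We split each iteration into a change of parameter and a step with frozen parameter. We begin with the frozen step.

\begin{lemma}\label{frozen}
Let $\beta=1-\delta\omega$, $y^+=x+\beta d$, $x^+=y^+-\nabla\varphi_\eps(y^+)$ and $d^+=x^+-x$. The energy of $(y^+,x^+,d^+)$, with the same parameter, satisfies
\[
E^+\le E-\omega D+C\omega^2E+C\|r\|(\sqrt E+\|r\|).
\]
\end{lemma}

\begin{proof}
Write $\hat E=E+\|r\|^2$ and $z=x_\eps$. We have $y^+-y=\beta d-g+r$ and $d^+=\beta d-g^+$. In particular $\|g^+\|^2\le C\hat E$. By \eqref{coco},
\[
\Phi_\eps(y^+)-\Phi_\eps(y)\le\langle g^+,\beta d-g+r\rangle-(\tfrac38-\omega^2)\|g^+-g\|^2.
\]
Add $\frac12\|d^+\|^2=\frac{\beta^2}2\|d\|^2-\beta\langle g^+,d\rangle+\frac12\|g^+\|^2$, and use the identity
\[
\tfrac14\|g^+\|^2+\tfrac14\|g\|^2-\langle g^+,g\rangle-\tfrac38\|g^+-g\|^2=-\tfrac18\|g^++g\|^2.
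\]
This yields
\begin{equation}\label{f1}
P^++\tfrac12\|d^+\|^2\le P+(\tfrac12-\delta\omega)\|d\|^2+C\omega^2\hat E+C\|r\|\hat E^{1/2}.
\end{equation}
Next, $J^+=\frac12\|x^+-z\|^2-\frac12\|x-z\|^2$. Expanding the squares,
\[
J^+=\beta J+\tfrac12(\beta+\beta^2)\|d\|^2-\langle g^+,y^+-z\rangle+\tfrac12\|g^+\|^2.
\]
Since $\|y^+-z-e\|\le\frac32\|d\|$, Lemma~\ref{pot} and \eqref{coer} give
\begin{equation}\label{f2}
J^++P^+\le(1-\delta\omega)J+\|d\|^2-\tfrac12\omega^2\|e\|^2+C\omega\hat E.
\end{equation}
In particular $J^+\le J+C\hat E$, and so
\begin{equation}\label{f3}
\|e^+\|^2=\|e\|^2+J+J^++\tfrac14(\|d\|^2-\|d^+\|^2)\le\|e\|^2+2J+C\hat E.
\end{equation}
Now add \eqref{f1}, \eqref{f2} and \eqref{f3} with weights $1$, $\lambda\omega$ and $\mu\omega^2/2$.
\end{proof}

Consider the triple $(y_k,x_{k+1},d_k)$, where $d_k=x_{k+1}-x_k$. We write $E_k,P_k,e_k,\dots$ for its quantities at the parameter $\eps_k$, and $E_k',P_k',e_k',\dots$ for those at the parameter $\eps_{k+1}$. Put
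\[
\sigma_k=1-\frac{\omega_{k+1}}{\omega_k},\qquad \Delta_k=\eps_k-\eps_{k+1}\le2\sigma_k\eps_k,\qquad a_k=\|x_{\eps_{k+1}}\|^2-\|x_{\eps_k}\|^2.
\]
Then $r_k=0$ and $r_k'=-\Delta_ky_k$. For a positive number $\vartheta\ge\sigma_k$, which may depend on $k$, define
\begin{gather*}
\nu_k=\|x_{\eps_{k+1}}\|^2-\|x_{(1+\vartheta)\eps_k}\|^2,\qquad R_k=\Delta_k\nu_k+\vartheta\eps_k(\Delta_k+a_k),\\
Z_k=\sigma_k(\omega_k+1/\vartheta)E_k+R_k,\qquad b_k=\|r_k'\|+\omega_k\|x_{\eps_{k+1}}-x_{\eps_k}\|,\\
\bar E_k=(1+\lambda\omega_k)P_k+\tfrac12\|d_k\|^2+\lambda\omega_{k+1}J_k+\tfrac\mu2\omega_{k+1}^2\|e_k\|^2.
\end{gather*}
The following lemma does not require $\sigma_k$ to be small.

\begin{lemma}\label{change}
For all large $k$, we have $b_k(\sqrt{E_k}+b_k)\le CZ_k$, $E_k'\le\bar E_k+CZ_k$, and
\begin{equation}\label{onestep}
E_{k+1}\le E_k'-\omega_{k+1}D_k'+C\omega_{k+1}^2E_k'+CZ_k.
\end{equation}
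\end{lemma}

\begin{proof}
By \eqref{coer}, $\|r_k'\|\le\Delta_k\|x^*\|+C\sigma_k\omega_k\sqrt{E_k}$. With Lemma~\ref{path}(i), this gives
\[
b_k\le C\sigma_k\omega_k\sqrt{E_k}+C\sqrt{\Delta_k(\Delta_k+a_k)}\le C\sigma_k\omega_k\sqrt{E_k}+C\sqrt{\sigma_kR_k/\vartheta}.
\]
The first claim follows from Young's inequality and $\sigma_k\le\vartheta$. By Lemma~\ref{path}(ii),
\[
\Phi_{\eps_{k+1}}(y_k)\le\Phi_{\eps_k}(y_k)+\frac{\Delta_k}2\big(\|x_{\eps_{k+1}}\|^2-\|y_k\|^2\big)\le\Big(1+\frac{2\sigma_k}\vartheta\Big)\Phi_{\eps_k}(y_k)+\frac{\Delta_k\nu_k}2.
\]
As $g_k'=g_k+r_k'$, we get $P_k'\le P_k+CZ_k$. Moreover $\omega_{k+1}\|e_k'-e_k\|\le b_k$, so replacing $e_k'$ by $e_k$ in $E_k'$ costs at most $Cb_k(\sqrt{E_k}+b_k)$. This proves the second claim.

It follows that $E_k'\le C(E_k+Z_k)$, and hence $\|r_k'\|(\sqrt{E_k'}+\|r_k'\|)\le CZ_k$. Lemma~\ref{frozen} at the parameter $\eps_{k+1}$ now gives \eqref{onestep}.
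\end{proof}

\begin{theorem}\label{conv}
Let $f\in\FF_L(\HH)$, $0<s\le4/(3L)$ and $\delta>0$. If
\[
\kappa<\frac{\delta}{3+\delta+\delta^2},
\]
then every sequence generated by \ref{triga} satisfies \eqref{rates}.
\end{theorem}

\begin{proof}
Take $\lambda=2\delta/(3+\delta^2)$ and $\mu=\lambda^2$. Then $\delta-\frac32\lambda=\frac12\lambda\delta^2$, and
\[
D-\lambda E+\lambda^2\omega P=\tfrac\lambda2\big[\delta^2\|d\|^2+2(\delta-2\lambda)\omega J+(1-\lambda^2)\omega^2\|e\|^2\big].
\]
The bracket is nonnegative, because $\delta^2(1-\lambda^2)-(\delta-2\lambda)^2=\lambda\big(4\delta-\lambda(4+\delta^2)\big)>0$. Thus $D\ge(\lambda-\lambda^2\omega)E$.

To bound $\bar E_k$, put $A=\sqrt{2(1+\lambda\omega_k)P_k}$ and $B=\|d_k+\lambda\omega_ke_k\|$, so that $2E_k=A^2+B^2$. Lemma~\ref{pot} and \eqref{coer} give $\omega_k\|e_k\|\le A+C\omega_k\sqrt{E_k}$. The function $t\mapsto A^2+(B+tA)^2$ is at least as large as its derivative. Hence
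\[
2\bar E_k\le A^2+(B+\lambda\sigma_kA)^2+C\sigma_k\omega_kE_k\le2(e^{\lambda\sigma_k}+C\sigma_k\omega_k)E_k.
\]
By Lemma~\ref{change}, for any schedule and all large $k$,
\begin{equation}\label{master}
E_{k+1}\le\exp\Big(-\lambda\omega_{k+1}+C\omega_{k+1}^2+\big(\lambda+C\omega_k+C/\vartheta\big)\sigma_k\Big)E_k+CR_k.
\end{equation}

The hypothesis reads $(2+\lambda)\kappa<\lambda$. Choose $\eta>\kappa$ and $c\in(0,1)$ with $(2+\lambda+2c)\eta\le\lambda-c$. Then fix $\vartheta\ge1$ such that $C/\vartheta\le c/2$ in \eqref{master}. From now on, constants may also depend on $\vartheta$, the schedule and the iterates.

By \eqref{kappa}, $\omega_j/\omega_k\le C\exp(\eta\sum_{i=j}^{k-1}\omega_i)$. In particular $\eps_k/\eps_{k+1}$ is bounded. Put
\[
q_k=e^{-(\lambda-c)\omega_{k+1}}(\omega_k/\omega_{k+1})^{2+\lambda+c}.
\]
Since $\sigma_k\le\log(\omega_k/\omega_{k+1})$, there is $k_0$ such that, for $k\ge j\ge k_0$,
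\begin{equation}\label{rec}
\frac{E_{k+1}}{\eps_{k+1}}\le q_k\frac{E_k}{\eps_k}+C(\sigma_k\nu_k+\Delta_k+a_k),\qquad \prod_{i=j}^{k-1}q_i\le C\Big(\frac{\omega_k}{\omega_j}\Big)^c.
\end{equation}
Iterating,
\[
\frac{E_k}{\eps_k}\le C\omega_k^c+C\sum_{j=k_0}^{k-1}\Big(\frac{\omega_k}{\omega_{j+1}}\Big)^c(\sigma_j\nu_j+\Delta_j+a_j).
\]
The series $\sum(\Delta_j+a_j)$ converges, so its contribution tends to $0$ by dominated convergence. Next, $c\sigma_j\omega_{j+1}^{-c}\le\omega_{j+1}^{-c}-\omega_j^{-c}$. The weights $(\omega_k/\omega_{j+1})^c\sigma_j$ therefore have sum at most $1/c$, and each tends to $0$ as $k\to\infty$. Since $\nu_j\to0$, we conclude that $E_k=o(\eps_k)$.

By \eqref{coer}, $\|d_k\|=o(\omega_k)$, $g_k\to0$ and $y_k-x_{\eps_k}\to0$. Thus $x_{k+1}=y_k-g_k\to x^*$. Finally, the gradient step decreases $\varphi_{\eps_k}$ once $L+\eps_k\le2$, so
\[
f(x_{k+1})-\min f\le\Phi_{\eps_k}(y_k)+\tfrac{\eps_k}2\big(\|x^*\|^2-\|x_{k+1}\|^2\big)=o(\eps_k).
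\]
As $\eps_k/\eps_{k+1}$ is bounded, this proves \eqref{rates}.
\end{proof}

\subsection{Divergence analysis for a general schedule}

\begin{theorem}\label{div}
Let $L,s,\delta>0$ and suppose that $\kappa>\delta/3$. Then there is $f\in\FF_L(\ell^2)$ such that the sequence generated by \ref{triga} from $x_0=x_1=0$ is unbounded.
\end{theorem}

The hypothesis only provides windows of fast decay. These may come after very long quiet periods, during which the initial data are forgotten. The objective itself must therefore create an oscillation at the right moment. We use three coordinates. The first moves as the regularization weakens, and sets the second oscillating. This oscillation decays more slowly than $\omega_k$, and pushes the third coordinate far away.

\begin{proof}
Assume that the iterates from $x_0=x_1=0$ are bounded for every $f\in\FF_L(\ell^2)$. The auxiliary notation of the previous subsection is no longer in use.

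\medskip\noindent\textbf{Step 1: a uniform bound.}
We claim that, for some $M$, the iterates from $x_0=x_1=0$ satisfy
\begin{equation}\label{unif}
\sup_k\|x_k\|\le M\|x^*\|\qquad\text{for every }f\in\FF_L(\R^3).
\end{equation}
If not, take $f_n$ violating \eqref{unif} with $M=4^n$, and with $\min f_n=0$. Its minimum-norm minimizer $x_n^*$ is nonzero, since otherwise all the iterates would vanish. Replacing $f_n$ by $\rho^2f_n(\cdot/\rho)$ preserves $L$ and multiplies both $x_n^*$ and the iterates by $\rho$. So we may assume $\|x_n^*\|=2^{-n}$.

Since $0\le f_n\le\frac L2\|\cdot-x_n^*\|^2$, the function $f(x)=\sum_nf_n(x^{(n)})$ belongs to $\FF_L(\ell^2(\mathbb N;\R^3))$. The algorithm acts on each block separately, so $\sup_k\|x_k\|\ge2^n$ for all $n$. This contradicts our assumption.

\medskip\noindent\textbf{Step 2: a limit schedule.}
Fix $\eta\in(\delta/3,\kappa)$ and put $\pi_k=-\log\omega_k-\eta\sum_{i<k}\omega_i$. By \eqref{kappa}, $\sup_{j\le k}(\pi_k-\pi_j)=+\infty$. This remains true under the restriction $j\ge n$. Choose $k_n>n$ with $\pi_{k_n}-\min_{[n,k_n]}\pi\ge n$. Let $j_n$ attain this minimum, and put $h_n=\omega_{j_n}\to0$. Considering $k\le k_n$ and $k\ge k_n$ separately, we get
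\[
\frac{\omega_k}{h_n}\le\max\Big\{\exp\Big(-\eta\sum_{i=j_n}^{k-1}\omega_i\Big),\,e^{-n}\Big\}\qquad(k\ge j_n).
\]
By Helly's selection theorem, along a subsequence the functions $t\mapsto\omega_{j_n+\lfloor t/h_n\rfloor}/h_n$ converge pointwise to a nonincreasing function $\omega\colon[0,\infty)\to[0,1]$. With $\tau(t)=\int_0^t\omega$, we obtain
\begin{equation}\label{om}
\omega(t)\le e^{-\eta\tau(t)},\qquad t\,\omega(t)^2\le\tau(t)e^{-\eta\tau(t)}\le1/\eta.
\end{equation}
In particular $\omega(t)\to0$. We write
\[
\LL X:=\ddot X+\delta\omega\dot X+\omega^2X.
\]
All solutions below have a locally Lipschitz derivative, and the equations hold almost everywhere.

\medskip\noindent\textbf{Step 3: limit trajectories.}
Run \ref{triga} from $U_0=U_1=0$ on the linear function $x\mapsto-x$ on $\R$. Call the iterates $U_k$ and the extrapolated points $\hat U_k$. Let $\phi_k(x)=\frac{\eps_k}2x^2-x$. For large $k$, the usual estimate for a gradient step gives
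\[
\phi_k(U_{k+1})+\tfrac12(U_{k+1}-U_k)^2\le\phi_k(U_k)+\tfrac12(\hat U_k-U_k)^2\le\phi_{k-1}(U_k)+\tfrac12(U_k-U_{k-1})^2.
\]
The left side is therefore bounded above. In particular $U_{k+1}\ge\frac12(U_{k+1}-U_k)^2-C$, which bounds $\hat U_{k+1}$ from below. Hence there is $A\ge1$ such that, for all $k\ge1$,
\begin{equation}\label{past}
U_k,\hat U_k\in[-A,A/\eps_k],\qquad |U_k-U_{k-1}|\le A/\omega_k.
\end{equation}
Along a further subsequence, $h_n^2U_{j_n}\to u_0\in[0,A]$ and $h_n(U_{j_n}-U_{j_n-1})\to u_1$.

Now let $F\colon\R^3\to[0,\infty)$ be convex and Lipschitz. Suppose that, for some $a>0$ and $\xi\in\R^3$,
\begin{equation}\label{adm}
F(a,0,0)=0,\qquad -\xi\in\partial F(r\xi)\quad\text{for }0\le r\le2A.
\end{equation}
We claim that there is $X\colon[0,\infty)\to\R^3$ with
\begin{equation}\label{incl}
-\LL X\in\partial F(X),\qquad X(0)=u_0\xi,\qquad \dot X(0)=u_1\xi,\qquad \sup_t\|X(t)\|\le Ma.
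\end{equation}

Write $h=h_n$, and let $F_h$ be the Moreau envelope of $F$ with parameter $h$. For large $n$, the function $h^2F_h$ belongs to $\FF_L(\R^3)$ and has the same minimizers as $F$. By \eqref{unif}, its iterates from $0$ satisfy $\|x_k\|\le Ma$. Recall that $\nabla F_h(x)=g$ if and only if $g\in\partial F(x-hg)$. Thus $\nabla F_h(r\xi)=-\xi$ for $-h\le r\le2A-h$. By \eqref{past} and induction, $x_k=h^2U_k\xi$ for all $k\le j_n$ when $n$ is large.

For $k\ge j_n$, the velocities $p_k=(x_k-x_{k-1})/h$ satisfy
\[
\frac{p_{k+1}-p_k}h+\delta\frac{\omega_k}hp_k+\frac{\omega_k^2}{h^2}y_k+\nabla F_h(y_k)=0.
\]
Here $\omega_k\le h$, $\|y_k\|\le3Ma$ and $\|\nabla F_h\|\le\operatorname{Lip}F$, so $\|p_{k+1}\|\le\|p_k\|+Ch$. In the time $t=(k-j_n)h$, velocities and accelerations are therefore locally bounded, uniformly in $n$. Along a subsequence, the interpolated positions and velocities converge locally uniformly to some $X$ and $\dot X$. The gradients converge weakly-$*$ in $L^\infty$ to some $g$, and $\LL X+g=0$.

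Finally, $F_h\to F$ uniformly. Integrating the gradient inequality for $F_h$ against nonnegative test functions and passing to the limit, we get $F(z)\ge F(X)+\langle g,z-X\rangle$ almost everywhere, for each $z\in\mathbb Q^3$. This proves \eqref{incl}.

\medskip\noindent\textbf{Step 4: the first coordinate.}
Let $u$ solve $\LL u=1$ with $u(0)=u_0$ and $\dot u(0)=u_1$. By Lemma~\ref{energy},
\[
\mathcal E:=\tfrac12\dot u^2+\tfrac12\omega^2u^2-u
\]
is nonincreasing. We claim that $\mathcal E\to-\infty$.

Suppose that $\mathcal E$ is bounded. Then $\int_0^\infty\omega\dot u^2<\infty$, so
\[
\sqrt{\omega(t)}\,|u(t)-u_0|\le\int_0^t\sqrt\omega\,|\dot u|\le C\sqrt t.
\]
By \eqref{om}, $\omega^2u\to0$. Thus $\ddot u+\delta\omega\dot u\to1$, and since $\omega\to0$ we get $\dot u\to+\infty$. For large $t$ we then have $\dot u^2=2\mathcal E+u(2-\omega^2u)\ge u\ge1$. Hence $\int^\infty\omega u<\infty$ and $\tau(\infty)<\infty$.

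Take $T$ large, and apply \eqref{incl} with $a=u(T)$, $F(x)=(a-x_1)_+$ and $\xi=(1,0,0)$. The first component $X_1$ equals $u$ on $[0,T]$. For $t\ge T$ we have $\LL X_1\ge0$ and $\omega^2X_1\le M\omega u$. Therefore
\[
e^{\delta\tau(t)}\dot X_1(t)\ge\dot u(T)-Me^{\delta\tau(\infty)}\int_T^\infty\omega u\ge1.
\]
So $X_1$ is unbounded, contrary to \eqref{incl}. This proves the claim.

It follows that $u\ge-\mathcal E\to+\infty$. Also $\omega>0$ everywhere, since otherwise $\mathcal E$ would be eventually constant.

\medskip\noindent\textbf{Step 5: a forcing whose effects do not cancel.}
Call a \emph{profile} a Lipschitz nonincreasing function $\psi\colon\R\to[0,1]$ that equals $1$ on $(-\infty,4A]$ and $0$ on some half-line. Let $V_\psi$ solve $\LL V=\psi(u)$ with $V(0)=u_0$ and $\dot V(0)=u_1$. We claim that some $V_\psi$ is not eventually zero. The difficulty is that $u$ may cross each level many times.

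Suppose the claim is false, and let $\LL q=0$. Since
\[
\frac d{dt}\big[e^{\delta\tau}(q\dot V-\dot qV)\big]=e^{\delta\tau}q\,\LL V,
\]
the integral $\int_0^\infty e^{\delta\tau}q\,\psi(u)\,dt$ does not depend on $\psi$. Subtract two profiles and let them tend to indicators of half-lines. As $u\to+\infty$, dominated convergence gives
\begin{equation}\label{cancel}
\int_{\{m<u<m+\rho\}}e^{\delta\tau}q\,dt=0\qquad\text{whenever }m>4A,\ \rho>0,\ \LL q=0.
\end{equation}

Assume first that $\dot u\ge0$ eventually. Take a large $t_*$ with $\dot u(t_*)>0$, and put $m=u(t_*)$. The domain in \eqref{cancel} is an interval that shrinks to $t_*$ as $\rho\to0$. A solution with $q(t_*)=1$ contradicts \eqref{cancel}.

Otherwise, take $t'$ with $\dot u(t')<0$ and $u>4A$ on $[t',\infty)$. Let $t_*$ be the first zero of $\dot u$ after $t'$, and put $m=u(t_*)$. Call $t$ a \emph{trough} if $u(t)=m$, $\dot u(t)=0$ and $\omega(t+)^2m\le1$.

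Given a trough $t$, let $t_1\ge t$ be maximal with $u\equiv m$ on $[t,t_1]$. We show that $u>m$ on $(t_1,\infty)$. After $t$, the function $\LL(u-m)=1-\omega^2m$ is nonnegative and nondecreasing. By the maximality of $t_1$, it is positive after $t_1$. Variation of constants gives $u>m$ just after $t_1$. At a first return time $t_2$ to the level $m$, Lemma~\ref{energy} would give $\frac12\dot u(t_2)^2+\delta\int_{t_1}^{t_2}\omega\dot u^2\le0$, which is impossible.

On $[t',t_*]$, the function $e^{\delta\tau}\dot u$ goes from a negative value to $0$, and its derivative is $e^{\delta\tau}(1-\omega^2u)$. So $\omega^2m<1$ from some time before $t_*$ onward. Thus $t_*$ is a trough, and $u>m$ on $[t',\infty)\setminus\{t_*\}$. By the preceding paragraph, there is no earlier trough. At every other point $t$ of the compact set $\{u=m\}$, one of the following therefore holds:
\begin{itemize}
\item $\dot u(t)\ne0$;
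\item $\dot u(t)=0$ and $\omega(t+)^2m>1$. Then $e^{\delta\tau}\dot u$ decreases near $t$, so $u\le m$ near $t$.
\end{itemize}
Choose $q$ with $q(t_*)=1$, and a neighborhood $I$ of $t_*$ on which $q\ge1/2$. By compactness, the part of $\{m<u<m+\rho\}$ outside $I$ has measure $\mathcal O(\rho)$ as $\rho\to0$. The part inside $I$ has measure at least $c\sqrt\rho$, because $0<u(t)-m\le C(t-t_*)^2$ for $t\ne t_*$ near $t_*$. This again contradicts \eqref{cancel}, and the claim is proved.

\medskip\noindent\textbf{Step 6: the objective.}
Fix a profile $\psi$ given by Step 5, and $m>4A$ with $\psi=0$ on $[m,\infty)$. Choose $T$ with $\mathcal E(T)\le-m-2$. Then $\psi(u)=0$ on $[T,\infty)$, so $(V_\psi(T),\dot V_\psi(T))\ne(0,0)$. Put $a=1+\max_{[0,T]}u$ and $H(r)=\int_r^\infty\psi$. For $\gamma\in(0,\frac12]$ and $\theta\in(0,1]$, define
\[
F(x_1,v,w)=(a-x_1)_++\gamma H(x_1+\gamma v)+G(v,w),\qquad G(v,w)=\gamma^3(|v|-\theta w)_+.
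\]
This function is convex, Lipschitz and nonnegative. It satisfies \eqref{adm} with $\xi=(1+\gamma,\gamma^2-\gamma^3,\gamma^3\theta)$. For each $(\gamma,\theta)$, let $X=(X_1,v,w)$ satisfy \eqref{incl}. Then
\[
\LL X_1=\chi_1+\gamma\psi(X_1+\gamma v),\qquad |\LL v-\gamma^2\psi(X_1+\gamma v)|\le\gamma^3,\qquad \LL w=\gamma^3\theta\chi.
\]
Here $\chi_1$ and $\chi$ take values in $[0,1]$, with $\chi_1=1$ where $X_1<a$, and $\chi=1$ where $G>0$.

By Gronwall's inequality, $X_1\to u$, $v/\gamma^2\to V_\psi$ and $w\to0$ in $C^1([0,T])$ as $\gamma\to0$, uniformly in $\theta$. The total energy $\frac12\|\dot X\|^2+F(X)+\frac12\omega^2\|X\|^2$ at time $T$ thus tends to $a+\mathcal E(T)$. Fix $\gamma$ so small that $\gamma Ma\le1$ and that, uniformly in $\theta$,
\begin{itemize}
\item the total energy at time $T$ is at most $a-m-1$;
\item $|v(T)|+|\dot v(T)|$ is bounded away from $0$.
\end{itemize}
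By Lemma~\ref{energy}, $X_1\ge m+1$ on $[T,\infty)$. Since $\gamma|v|\le1$, we get $\psi(X_1+\gamma v)=0$ there. Hence $Y=(v,w)$ satisfies $-\LL Y\in\partial G(Y)$ on $[T,\infty)$.

Put $W=\frac12\|\dot Y\|^2+G(Y)$ and $J=\langle Y,\dot Y\rangle$. Since $G$ is positively homogeneous, $\langle g,Y\rangle=G(Y)$ for all $g\in\partial G(Y)$. On $[T,\infty)$ we therefore have
\begin{gather}
\dot W=-\delta\omega\|\dot Y\|^2-\omega^2J,\qquad \dot J=\|\dot Y\|^2-G(Y)-\delta\omega J-\omega^2\|Y\|^2,\label{WJ}\\
W\le a,\qquad \|Y\|\le Ma,\qquad \|Y\|\le\gamma^{-3}W+2|w|.\label{Wb}
\end{gather}
Moreover, $w=\mathcal O(\theta)$ on each bounded time interval.

\medskip\noindent\textbf{Step 7: the oscillation decays slowly.}
Fix $\nu\in(\frac{\delta}{3\eta},1)$. We show that, for small $\theta$, there is $c_0>0$ with
\begin{equation}\label{slow}
W(t)\ge\tfrac12c_0\,\omega(t)^{2\nu}
\end{equation}
for all large $t$.

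Let $0<\rho\le1$ and $T\le t_0<t$. Suppose that $W(t_0)>0$ and that
\begin{equation}\label{boot}
\omega\|Y\|\le\rho\sqrt W\quad\text{on }[t_0,t).
\end{equation}
On this interval $\omega|J|\le\sqrt2\rho W$ and $|\dot W|\le C\omega W$, so $W>0$ on $[t_0,t]$. Eliminating $G$ in \eqref{WJ} gives
\[
\|\dot Y\|^2=\tfrac23\big(W+\dot J+\delta\omega J+\omega^2\|Y\|^2\big).
\]
The ratio $K=J/W$ satisfies $\dot K=\dot J/W+\mathcal O(\rho)$. Thus
\begin{equation}\label{logW}
\frac{\dot W}W=-\frac{2\delta}3\,\omega\,(1+\dot K)+\mathcal O(\rho\omega),
\end{equation}
with constants depending only on $\delta$.

For $0<r<\omega(t_0)$, let $t_r=\sup\{t'\in[t_0,t]:\omega(t')>r\}$. By continuity of $K$, we have $|K(t_r)|\le\sqrt2\rho/\max\{r,\omega(t)\}$. Fubini's theorem gives
\[
\Big|\int_{t_0}^t\omega\dot K\Big|=\Big|\int_0^{\omega(t_0)}\big(K(t_r)-K(t_0)\big)\,dr\Big|\le\sqrt2\rho\Big(2+\log\frac1{\omega(t)}\Big).
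\]
By \eqref{om}, $\eta\tau(t)\le\log(1/\omega(t))$. Integrating \eqref{logW}, we obtain
\[
\log\frac{W(t)}{W(t_0)}\ge-C\rho-\Big(\frac{2\delta}{3\eta}+C\rho\Big)\log\frac1{\omega(t)},
\]
where $C$ depends only on $\delta$ and $\eta$. Fix $\rho$ so small that this implies $W(t)\ge\frac12W(t_0)\omega(t)^{2\nu}$.

Next fix $t_0\ge T$ with $\omega(t_0)\gamma^{-3}\sqrt a\le\rho/4$. By \eqref{WJ}, the function $S=W+\frac12\|Y\|^2$ satisfies $\dot S\ge-(2\delta+1)S$. So $S(t_0)$ is bounded away from $0$, uniformly in $\theta$. By \eqref{Wb} and $w(t_0)=\mathcal O(\theta)$, there is $c_0>0$ such that $W(t_0)\ge c_0$ for all small $\theta$. Thus \eqref{boot} implies \eqref{slow} at time $t$.

Finally, $|w|\le Ma$, $\omega(t)\to0$, and $w\to0$ locally uniformly as $\theta\to0$. We can therefore fix $\theta$ so small that also
\[
2\,\omega^{1-\nu}|w|\le\tfrac\rho4\sqrt{c_0/2}\quad\text{on }[t_0,\infty).
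\]
By \eqref{Wb}, at any time $t\ge t_0$ where \eqref{slow} holds, we have $\omega\|Y\|\le\frac\rho2\sqrt W$. The inequality in \eqref{boot} then persists slightly beyond $t$, because $Y$ and $W$ are continuous and $\omega$ is nonincreasing. Since \eqref{slow} holds at $t_0$, both \eqref{boot} and \eqref{slow} hold for all $t\ge t_0$.

\medskip\noindent\textbf{Step 8: the contradiction.}
All parameters are now fixed. Let $t\to\infty$, and write $\bar\omega=\omega(t)$, $\bar W=W(t)$ and $I=[t,t+1/\bar\omega]$. By \eqref{slow}, $\bar\omega=o(\sqrt{\bar W})$. On $I$, \eqref{WJ} gives
\[
\Big|\frac d{dt}\sqrt W\Big|\le\delta\bar\omega\sqrt W+Ma\,\bar\omega^2.
\]
Hence $\bar W/C\le W\le C\bar W$ on $I$.

Both $w$ and $\dot w$ are bounded. Integrating $\LL w=\gamma^3\theta\chi$ over $I$ shows that $\int_I\chi\le C$. The set $\{G(Y)>0\}\cap I$ thus has bounded measure, and $\int_IG(Y)\le C\bar W$. By \eqref{WJ},
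\[
2W=\dot J+3G(Y)+\delta\omega J+\omega^2\|Y\|^2.
\]
Integrating over $I$ yields $\bar W/\bar\omega\le C(\sqrt{\bar W}+\bar W+\bar\omega)$. In other words,
\[
1\le C\Big(\frac{\bar\omega}{\sqrt{\bar W}}+\bar\omega+\frac{\bar\omega^2}{\bar W}\Big).
\]
The right side tends to $0$, which is the desired contradiction.
\end{proof}

It remains to exclude long steps, which is elementary.

\begin{proposition}\label{step}
Let $s>4/(3L)$ and $f(x)=\frac L2x^2$ on $\R$. For every schedule and every $\delta>0$, some sequence generated by \ref{triga} is unbounded.
\end{proposition}

\begin{proof}
The numbers $p_k=(-1)^kx_k$ satisfy
\[
p_{k+1}=(L+\eps_k-1)\big((1+\beta_k)p_k+\beta_kp_{k-1}\big).
\]
Let $K$ be the first index with $\beta_K\ge0$. The earlier steps are invertible, so we can choose $x_0,x_1$ with $p_{K-1}=p_K=1$. All later $p_k$ are then positive. Since $3(L-1)>1$ and $\beta_k\to1$, there is $q>1$ such that $p_{k+1}\ge q\min\{p_k,p_{k-1}\}$ for large $k$.
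\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Theorem~\ref{conv}, (c) implies (a) and \eqref{rates}. Clearly (a) implies (b). Under (b), Proposition~\ref{step} gives $s\le4/(3L)$. Theorem~\ref{div} gives $\kappa\le\delta/3$ for every $\delta>0$, so $\kappa=0$.
\end{proof}

\section{Convergence rates and thresholds for particular cases}\label{particular}

In the convergence statements of this section, $f\in\FF_L(\HH)$ and $0<s\le4/(3L)$.

\subsection{\texorpdfstring{$\eps_k$ of order $1/k^p$, $0<p<2$}{Subcritical powers}}

\begin{theorem}\label{power}
Let $0<p<2$ and $\delta>0$. If a schedule lies between two positive multiples of $k^{-p}$, then \eqref{rates} holds. If $\eps_k=ck^{-p}$, then moreover
\[
\|x_k-x_{k-1}\|=\mathcal O(k^{-1}),\qquad \|x_k-x_{\eps_k}\|^2=\mathcal O(k^{-(2-p)}).
\]
\end{theorem}

The corresponding exponents in \cite[Theorem 3.1]{AHN} are $(2+p)/4$ and $(2-p)/2$.

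\begin{proof}
We have $\log(\omega_j/\omega_k)\le C+\frac p2\sum_{i=j}^{k-1}1/i$ and $1/i=o(\omega_i)$. So $\kappa=0$, and Theorem~\ref{conv} applies.

For $\eps_k=ck^{-p}$, we have $\sigma_k\sim p/(2k)=o(\omega_k)$. Use \eqref{master} with $\vartheta=K\sigma_k/\omega_k$, where $K$ is a large constant. Lemma~\ref{path}(i) gives $\nu_k\le C\vartheta$ and $a_k\le C\sigma_k$, so $R_k=\mathcal O(\omega_k/k^2)$. For large $k$, it follows that $E_{k+1}\le(1-\frac\lambda2\omega_k)E_k+C\omega_k/k^2$, and then
\[
(k+1)^2E_{k+1}\le(1-\tfrac\lambda4\omega_k)k^2E_k+C\omega_k.
\]
Hence $E_k=\mathcal O(k^{-2})$. Both bounds follow from \eqref{coer} and $x_k=y_k-g_k-d_k$.
\end{proof}

\subsection{\texorpdfstring{$\eps_k$ of order $1/k^2$}{The critical power}}

For $\eps_k=c/k^2$, the index is $\kappa=1/\sqrt{sc}$. The next statement shows that the constant $\delta/3$ in Theorem~\ref{div} cannot be lowered, whatever $\delta$ is. Its counterparts for related schemes, with steps at most $1/L$, are due to \cite{LHX,She}.

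\begin{proposition}\label{critical}
If $\eps_k=c/k^2$ and $\kappa<\delta/3$, that is, $\delta\sqrt{sc}>3$, then \eqref{rates} holds.
\end{proposition}

\begin{proof}
Take $\lambda=2\delta/3$ and $\mu=\lambda(\delta+\kappa-\rho)$. Here $\rho>2\kappa$ is so close to $2\kappa$ that $\rho\le\delta/3+\kappa$ and $(\rho-2\kappa)\mu\le\lambda$. Then $\mu\ge\lambda^2$ and $\rho<\lambda$. Constants may now depend on $\kappa$.

Write $\omega'=\omega_{k+1}$. We have $\sigma_k=\kappa\omega'$, and hence $\omega'^2(E_k+E_k')\le CZ_k$. Also
\[
\bar E_k=E_k-\sigma_k\big(\lambda\omega_kJ_k+\mu\omega_k^2\|e_k\|^2\big)+\mathcal O(\sigma_k^2E_k),\qquad \|\omega'e_k'-\omega_ke_k\|\le C\sigma_k\sqrt{E_k}+b_k.
\]
Lemma~\ref{change} therefore gives
\[
E_{k+1}\le E_k-\omega'\big[D_k'+\kappa\lambda\omega'J_k'+\kappa\mu\omega'^2\|e_k'\|^2\big]+CZ_k.
\]
The bracket equals
\[
\lambda P_k'+\tfrac\delta3\|d_k\|^2+\rho\lambda\omega'J_k'+(\tfrac\lambda2+\kappa\mu)\omega'^2\|e_k'\|^2,
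\]
which is at least $\rho E_k'$ for large $k$. Moreover, \eqref{onestep} and \eqref{coer} give $\omega'E_{k+1}\le\omega'E_k'+CZ_k$. Thus
\[
(1+\tfrac\rho\kappa\sigma_k)E_{k+1}\le E_k+CZ_k.
\]
Since $\rho/\kappa>2$, a large fixed $\vartheta$ yields $E_{k+1}\le(1-\sigma_k)^{2+c'}E_k+CR_k$ for some $c'\in(0,1)$ and all large $k$. So \eqref{rec} holds with the exponent $c'$ and $q_k=(\omega_{k+1}/\omega_k)^{c'}$. We conclude as in Theorem~\ref{conv}.
\end{proof}

\subsection{Schedules with plateaus}

Suppose that $\omega_k=h_n:=h_0e^{-n\Lambda}$ on the $n$-th block of $N_n$ consecutive indices, where $\Lambda>0$. No such schedule satisfies $(\mathcal K_0)$. Put
\[
S_m=\inf_{n\ge1}\sum_{i=n}^{n+m-1}N_ih_i,\qquad \underline T=\lim_{m\to\infty}\frac{S_m}m\in[0,+\infty].
\]
The limit exists by superadditivity. In \eqref{kappa}, it suffices to let $j$ end a block and $k$ begin one. The supremum is thus finite exactly when $\sup_m(m\Lambda-\eta S_m)<\infty$, and so
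\[
\kappa=\Lambda/\underline T.
\]
Step decay therefore selects $x^*$ for every $\delta$ and every objective if and only if $\underline T=+\infty$. For instance, one may halve $\eps_k$ after blocks whose lengths satisfy $N_n2^{-n/2}\to+\infty$.

Step decay also shows that the bound of Theorem~\ref{conv} is asymptotically exact for large $\delta$.

\begin{proposition}\label{large}
Let $\delta>2$ and $r_\pm=(\delta\pm\sqrt{\delta^2-4})/2$. For each $\eta\in(r_-,\delta)$, there is a schedule of index $\eta$ for which \ref{triga} has an unbounded orbit with $f=0$ on $\R$.
\end{proposition}

\begin{proof}
Take $\Lambda=\eta T$ and $N_n=\lceil T/h_n\rceil$, so that $\kappa=\eta$. Use the state $(x_k,(x_k-x_{k-1})/\omega_k)$. Within a block, one step has the matrix $I+h_nQ+\mathcal O(h_n^2)$, where $Q=\left(\begin{smallmatrix}0&1\\-1&-\delta\end{smallmatrix}\right)$. From the start of one block to the start of the next, the matrix is $B+\mathcal O(h_n)$, with $B=\operatorname{diag}(1,e^{\eta T})e^{TQ}$. We have $\det B=e^{(\eta-\delta)T}<1$, and
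\[
\operatorname{tr}B=o(1)+e^{\eta T}\,\frac{r_+e^{-r_+T}-r_-e^{-r_-T}}{r_+-r_-}\longrightarrow-\infty\qquad(T\to\infty).
\]
Fix $T$ large. Then $B$ has one real eigenvalue of modulus greater than $1$ and one of modulus less than $1$. Let $(p_1,p_2)$ be the corresponding coordinates. Every matrix near $B$ preserves the cone $|p_2|\le|p_1|$, and expands $|p_1|$ on it by at least a fixed factor greater than $1$. For small $h_0$, some sequence of states is therefore unbounded. Since $B_{12}\ne0$, its first component is unbounded too.
\end{proof}

As $\delta\to+\infty$, both $r_-$ and $\delta/(3+\delta+\delta^2)$ are equivalent to $1/\delta$. As $\delta\to0$, the latter is equivalent to the divergence threshold $\delta/3$.

Our last example contrasts with the criterion $\int\eps=+\infty$ of \cite{AC,CPS}.

\begin{proposition}
For every positive sequence $\gamma_k\to0$, there is a schedule with $\eps_k\ge\gamma_k$, $\eps_{k+1}/\eps_k\to1$ and $\kappa=+\infty$. Theorem~\ref{div} applies to it for all $\delta$ and $s$.
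\end{proposition}

\begin{proof}
We may assume that $(\gamma_k)_k$ is nonincreasing. Start from $\eps_1=\gamma_1$. In round $n\ge1$, keep the current value $\eps$ until $\gamma_k\le e^{-n}\eps$. Then multiply it by $e^{-1/n}$ at each of the next $n^2$ steps. Over these steps $\omega_k$ is divided by $e^{n/2}$, while the sum of the $\omega_i$ is at most $n^2\omega_1e^{-n(n-1)/4}\to0$. Hence $\kappa=+\infty$.
\end{proof}

\section{Conclusion, perspective}\label{conclusion}

Algorithm \ref{triga} selects the minimum-norm solution for every damping and every objective exactly when $s\le4/(3L)$ and $\kappa=0$. The rate $o(\eps_k)$ for the values then follows. In all other cases, even boundedness can fail.

For a single fixed $\delta$, we do not classify the schedules with $\delta/(3+\delta+\delta^2)\le\kappa\le\delta/3$. The index alone cannot do so in general: by Propositions~\ref{critical} and~\ref{large}, for large $\delta$ both behaviors occur at each $\kappa\in(r_-,\delta/3)$. We also leave open whether the objective in Theorem~\ref{div} can always be taken finite-dimensional, and what replaces the index for schedules that are not monotone.

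\appendix
\section{An energy inequality}

\begin{lemma}\label{energy}
Let $\omega\ge0$ be nonincreasing, and let $F\colon\R^n\to\R$ be convex and Lipschitz. Let $X$ have a Lipschitz derivative and satisfy $-\LL X\in\partial F(X)$ almost everywhere on $[t_1,t_2]$. If $\|X\|\ge m\ge0$ on this interval, then
\[
\tfrac12\|\dot X(t)\|^2+F(X(t))+\tfrac12\omega(t)^2\big(\|X(t)\|^2-m^2\big)+\delta\int_{t_1}^t\omega\|\dot X\|^2
\]
is nonincreasing on $[t_1,t_2]$.
\end{lemma}

\begin{proof}
Put $g=-\LL X$. For almost every $t$, the function $t'\mapsto F(X(t'))-\langle g(t),X(t')\rangle$ is differentiable at $t$ and has a minimum there. So $\frac d{dt}F(X)=\langle g,\dot X\rangle$. With $N=\frac12(\|X\|^2-m^2)\ge0$, we get
\[
\frac d{dt}\Big(\tfrac12\|\dot X\|^2+F(X)\Big)=-\delta\omega\|\dot X\|^2-\omega^2\dot N.
\]
Since $\omega^2$ is nonincreasing, Stieltjes integration by parts gives $\int_t^{t'}\omega^2\dot N\ge\omega(t')^2N(t')-\omega(t)^2N(t)$ for $t<t'$. The claim follows.
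\end{proof}

\end{document}
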